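# Optimal Offloading for Smooth Nonconvex Training: An Exponential Law for GPU Memory and Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloading moves the optimizer from a small GPU to the CPU and pays for this with traffic on a slow link. Recent systems compress the traffic, for example with learned sparse projectors. It has remained unclear how fast the best such system can be on given hardware.

In this paper, we determine the worst-case complexity of offloaded training for smooth nonconvex losses in high dimension. With $N$ parameters, $S$ bits of spare GPU memory and $B$ bits of traffic per iteration, we find the optimal number of iterations up to universal constant factors, at every noise level. The lower bound holds for all algorithms and all encodings. Memory and bandwidth trade at an exponential rate: with exact gradients, the optimal slowdown is $\Theta(1+2^{-S/N}N/B)$. At any noise level, $\log_2(N/B)$ spare bits per parameter give a constant slowdown, and a constant fraction of that amount is necessary. We also settle the case where the weights count against GPU memory and may be overwritten in place.

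## 1 Introduction

Fine-tuning a large model on a commodity GPU is limited by memory, and much of that memory goes to the optimizer. ZeRO-Offload (Ren et al. 2021) moves the optimizer to the CPU and exchanges a full gradient and a full update in each iteration. The link then becomes the bottleneck.

Chen et al. (2024) relieve the link with LSP-Offload, which sends a small projection of each gradient and keeps only sparse projectors on the GPU. Their goal is near-native speed with little spare memory and little traffic. Their convergence theorem assumes that the projection captures the gradient well, so it leaves open when this goal can be reached.

The theory of compressed optimization covers two extremes. With no state on the GPU, compression slows the standard methods down by the compression ratio. With error feedback, the slowdown disappears from the noise term of the rate. However, error feedback stores a vector as large as the model, which is the kind of memory that offloading is meant to free. A real GPU lies between these extremes, and it can also use its memory to take steps of its own.

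In this paper, we characterize the range between them. The GPU may use its memory in any way, and may send any function of what it has seen. In summary, the contributions are as follows:

- We determine the optimal number of iterations as a function of GPU memory, bandwidth, noise and accuracy, with no logarithmic gaps (Theorem 1). To our knowledge, no earlier bound is tight in both memory and bandwidth.
- We show that a model-sized buffer cannot be avoided. With less than one spare bit per parameter, the noise term grows by a factor $\Theta\big(N\log(2+S/B)/(S+B)\big)$, even for the best learned compressor.
- We give tight bounds when the weights themselves count against GPU memory (Theorem 2). A shortage of memory for the weights must be paid for bit by bit in traffic. A shortage for the optimizer costs exponentially less.

## 2 Background and Related Work

**Native training.** Let the loss be $L$-smooth with initial gap $F$, and let the stochastic gradients have variance $\sigma^2$. For a target gradient norm $\epsilon$, put
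$$K=\frac{LF}{\epsilon^2},\qquad H=1+\frac{\sigma^2}{\epsilon^2},\qquad s=\frac SN,\qquad \beta=\frac BN .$$
Without hardware limits, $\Theta(KH)$ iterations are sufficient and necessary (Ghadimi and Lan 2013; Carmon et al. 2020; Arjevani et al. 2023).

**Compressed communication.** SGD with unbiased compression takes $O(KH/\beta)$ iterations (cf. Alistarh et al. 2017). Error feedback improves this to $O(K(H+1/\beta))$ by using a full-precision buffer (Seide et al. 2014; Stich and Karimireddy 2020). MicroAdam compresses the buffer itself (Modoranu et al. 2024). Huang et al. (2022) and Tyurin (2025) prove lower bounds for zero-respecting algorithms with a prescribed compressor, and they do not limit memory. The information-theoretic bounds of Mayekar and Tyagi (2020) and Acharya et al. (2021) allow general quantizers. They concern convex losses and an encoder that keeps no private state.

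**Memory lower bounds.** Marsden et al. (2022) and Menart, Nikolov and Shamir (2026) prove memory–query trade-offs for nonsmooth convex optimization on one device. Braverman, Garg and Woodruff (2020) show that approximating a sum of random bits in a stream requires logarithmic memory.

**Techniques we build on.** Our hard instance hides a chain by a random rotation and a soft projection, as in Carmon et al. (2020). Its analysis uses a truncation argument in the style of Bubeck et al. (2019). Forcing an algorithm along a path goes back to Vavasis (1993). The harmonic sum over time lags in Lemma 4 is an idea of Braverman, Garg and Woodruff (2020), and Barnes and Özgür (2021) bound score correlations by mutual information. Our algorithm uses stochastic quantization (Alistarh et al. 2017) and a low-precision offset from a base point (De Sa et al. 2018).

## 3 Motivation

### 3.1 A Model for All Offloading Schemes

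Chen et al. observe that a GPU with memory $M_{gpu}$, running a training procedure that needs $M_{tot}$, must move at least $M_{tot}-M_{gpu}$ per iteration. This count takes the optimizer as given. To find the limits of the hardware, we let the optimizer vary too.

**Definition 1 (Offloading protocol).** The GPU keeps a state $G_t\in\{0,1\}^S$. The CPU keeps the transcript $\Pi_t$ of all messages so far. Both have free access to a random seed. Iteration $t$ has three steps:

1. The GPU chooses a point $x_t\in\mathbb R^N$ as a function of $(\Pi_{t-1},G_{t-1})$.
2. It receives a stochastic gradient $g_t$ at $x_t$.
3. From $(\Pi_{t-1},G_{t-1},g_t)$ it computes $G_t$ and a $B$-bit message to the CPU.

The output after $T$ iterations is a function of $(\Pi_T,G_T)$. All maps are arbitrary measurable maps and may depend on $t$.

Weights supplied by the CPU are a function of the transcript, so they cost nothing here. The budget $S$ pays for what the GPU maintains by itself, such as error buffers, momentum, adapters and local changes to the weights. ZeRO-Offload fits this definition. So does LSP-Offload, if its projectors are charged to the link when they change.

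**Definition 2 (Resident protocol).** A resident protocol with memory $M$ is an offloading protocol with $S=M$ in which the GPU cannot read the transcript. Instead, it receives a $B$-bit reply from the CPU at the start of each iteration. The weights therefore count against its budget, and it may overwrite them freely.

### 3.2 Case Study on a Counter

Consider a binary counter whose $s$ lowest bits are on the GPU and whose other bits are on the CPU. The link is needed only for a carry, which happens once in $2^s$ increments.

Training contains two such counters. One adds up the steps taken since the CPU last changed the weights. The other adds up noisy gradients until their mean is visible. We show that dividing the memory between these two counters is optimal.

## 4 The Optimal Trade-off

### 4.1 Offloading with Carries

Algorithm 1 gives $a\le s$ bits per parameter to a gradient accumulator and the rest to an offset $o$ from the CPU's weights $\bar x$. It is written in units where $L=\epsilon=1$. The unbiased quantizer $Q_R$ has relative error about $1/R$. The parameters $h,k,r,\rho$ and the choice of mode are given in the appendix.

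**Algorithm 1: Offloading with carries**

1. Set $\bar x\gets0$ and $o\gets0$. Draw the number of rounds uniformly from $\{0,\dots,\lceil80K\rceil-1\}$.
2. In each round:
   - **Estimate.** For each block of $k$ coordinates, do the following $r$ times. Starting from $V=0$, repeat $V\gets Q_h(V+g|_{\text{block}})$ with $h$ fresh gradients $g$ at $\bar x+o$. Then emit the packet $Q_1(V)$. Let $\hat g$ be the sum of all packets divided by $rh$.
   - **Remote mode.** Send each packet when it is emitted. The CPU sets $\bar x\gets\bar x-\hat g$.
   - **Local mode.** Keep the packets on the GPU. If $\|\hat g\|>\rho$, send them and set $\bar x\gets\bar x-\hat g$. Otherwise set $o$ to a stochastic rounding of $o-\hat g$. If now $\|o\|>\rho$, send the leading bits of $o$ and move them into $\bar x$.
3. Return $\bar x+o$.

### 4.2 Convergence Analysis and Matching Lower Bounds

**Assumption 1 (Smooth loss).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le F$.

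**Assumption 2 (Bounded variance).** Each query at $x$ returns a fresh sample $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

A protocol *succeeds* if, for every such loss and oracle, its output satisfies $\|\nabla f\|\le\epsilon$ with probability at least $1/2$. Define
$$A(a)=\frac{H\log_2\big(2+\min\{H,a/\beta\}\big)}{a+\beta}.$$

**Theorem 1.** *There is a universal constant $c_0>0$ such that the following holds. Let $0<\beta\le1$, $s\ge0$ and $2^s\le c_0K$, and let $N$ be sufficiently large in terms of $K,H,s,\beta$. The least number of iterations of a successful offloading protocol is*
$$T^*=\Theta\left(K\left[H+\min_{0\le a\le s}\left(\frac{2^{a-s}}{\beta}+A(a)\right)\right]\right).$$
*The implied constants are universal, and Algorithm 1 attains the bound. The lower bound holds even for additive Gaussian noise.*

The condition $2^s\le c_0K$ says that the spare memory cannot hold a second copy of the weights, as the next theorem shows.

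**Theorem 2.** *There is a universal constant $C_0$ such that the following holds for $K\ge C_0$. Put $M_{param}=N\log_2K$.*

1. *If $M+B\le M_{param}-C_0N$, then for every $T$ and all sufficiently large $N$, no resident protocol succeeds in $T$ iterations.*
2. *If $M=M_{param}+aN$ with $a\ge C_0$, and $0<\beta\le1$, then for all sufficiently large $N$ the least number of iterations of a successful resident protocol is*
$$\Theta\left(KH\left[1+\frac{\log_2(2+\min\{H,1/\beta\})}{a}\right]\right).$$

**Remark 1 (Exact gradients).** For $\sigma=0$, Theorem 1 gives $T^*=\Theta(K(1+2^{-s}/\beta))$. Up to an overall constant, each extra bit per parameter halves the bandwidth needed for a given speed.

**Remark 2 (Small buffers).** For $s\le1$, it gives
$$T^*=\Theta\left(K\left[\frac NB+H\,\frac{N\log(2+S/B)}{S+B}\right]\right).$$
If $S\le B$, the worst-case slowdown is the full compression ratio, however the projectors are learned. If $H\ge N/B$, one spare bit per parameter lowers the slowdown from $N/B$ to $\log(2N/B)$.

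**Remark 3 (Near-native speed).** In the range of Theorem 1, $s=\log_2(1/\beta)$ gives $T^*=O(KH)$ at every noise level. Conversely, a slowdown bounded by a constant forces $s=\Omega(\log(1/\beta))$ as $\beta\to0$.

The proofs are in the appendix. The lower bound builds a loss whose stationary points can be found only by passing through $\Theta(K)$ gates along a random curve. The coarse shape of the curve takes more bits to describe than the link carries, so it occupies $s-a$ bits per parameter of GPU memory. The fine position of each gate must then be recovered from noisy gradients with the remaining $a$ bits.

## 5 Limitation

The results are worst-case statements about Euclidean stationarity in high dimension, and the constants are large. They do not rule out faster training on losses with more structure, such as those satisfying the assumptions of Chen et al. They also do not measure the benefit of Adam's coordinate-wise scaling. We count iterations, traffic and memory kept between iterations. Arithmetic and scratch space within an iteration are free. We report no experiments.

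## 6 Conclusion

We determined how GPU memory, bandwidth and training time trade against each other for smooth nonconvex losses. In the worst case, no compressor gives near-native speed with both sublinear spare memory and sublinear traffic. A few bits per parameter, used as accumulators and offsets, reduce the required traffic exponentially.

## Appendix

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The notation $o(\cdot)$ refers to $N\to\infty$ with $K,H,s,\beta,a,T$ fixed.

### A.1 Proof of the Upper Bounds

Rescale so that $L=\epsilon=1$. Then $F=K$ and $\sigma^2\le H$. We first give two lemmas.

**Lemma 1 (Quantizer).** *For $R\ge1$ there is an unbiased random map $Q_R$ on $\mathbb R^k$ with*
$$\mathbb E\|Q_R(v)-v\|^2\le\frac{\|v\|^2+N^{-2}}{R^2}.$$
*If $\|v\|\le N$, its output takes $k\log_2(5R+8)+O(\log N)$ bits.*

*Proof.* Put $Q_R(0)=0$. Otherwise let $\lambda=\lceil N\|v\|\rceil/N$, and round each coordinate stochastically to a multiple of $\lambda/(R\sqrt k)$. The variance is at most $\lambda^2/(4R^2)$. The output is described by $\lambda$ and an integer vector of norm at most $(R+1)\sqrt k$. By comparing volumes, a ball of radius $t\sqrt k$ contains at most $(5t+3)^k$ integer points. ∎

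In Algorithm 1 take
$$h=\max\{1,\lceil\min\{H,a/\beta\}\rceil\},\qquad k=\min\left\{N,\left\lfloor\frac{c(a+\beta)N}{\log_2(2+h)}\right\rfloor\right\},\qquad r=2800\left\lceil \frac Hh\right\rceil .$$

**Lemma 2 (Estimator).** *The estimate $\hat g$ is unbiased, with variance at most $(\|\nabla f\|^2+1)/200$. Its packets take $O(rN)$ bits and are produced in $O(H+A(a))$ iterations. Producing and sending them takes $O(1/\beta+H+A(a))$ iterations and at most $aN$ bits of memory.*

*Proof.* Fix a block, and let the gradient on it have mean $\mu$ and variance $\sigma_b^2$. By Lemma 1, the variance $W_i$ of the accumulator after $i\le h$ samples satisfies
$$W_i\le(1+h^{-2})(W_{i-1}+\sigma_b^2)+\|\mu\|^2+N^{-2}.$$
Hence $W_h\le3h(\sigma_b^2+\|\mu\|^2+N^{-2})$. A packet divided by $h$ therefore has variance at most $7(\sigma_b^2/h+\|\mu\|^2+N^{-2})$. Summing over blocks and averaging $r$ copies gives the variance claim.

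For small $c$, the accumulator and a packet each fit in $\max\{a,\beta\}N$ bits. If $a>\beta$, they fit in memory. If $a\le\beta$, then $h=1$ and each packet is sent in the iteration that produces it, so no memory is needed.

Sampling takes $\lceil N/k\rceil rh=O(H+A(a))$ iterations. Sending takes $O(r/\beta+r\lceil N/k\rceil)$ more. Finally, $r/\beta=O(1/\beta+H/(a+\beta))$. ∎

**Progress.** Offsets are rounded stochastically to the lattice $\Lambda=(5\sqrt N)^{-1}\mathbb Z^N$. This adds variance at most $1/100$. We also allow $\hat g$ to be replaced by $Q_{20}(\hat g)$. In all cases, a round moves $x=\bar x+o$ to $x^+=x-\nabla f(x)+e$, where $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le(\|\nabla f(x)\|^2+1)/40$. Smoothness gives
$$\mathbb Ef(x^+)\le f(x)-\tfrac{39}{80}\|\nabla f(x)\|^2+\tfrac1{80}.$$
Over $\lceil80K\rceil$ rounds, the average of $\mathbb E\|\nabla f\|^2$ is therefore at most $2/39$. The output fails with probability below $0.06$, and the expected length of the whole path is $O(K)$.

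The number of quantizer calls and the second moments of their inputs are bounded independently of $N$. So some input has norm above $N$ only with probability $o(1)$, and we count this as failure.

**Upper bound in Theorem 1.** Fix $a\in[0,s]$ and a large constant $C_1$.

If $s-a\le2C_1$ or $a/\beta\le H$, use remote mode. In the first case $1/\beta=O(2^{a-s}/\beta)$, and in the second $1/\beta\le2A(a)$. Lemma 2 then gives the bound.

Otherwise use local mode with $\rho=\lfloor2^{s-a-C_1}\rfloor$. Now $r=O(1)$, so the packets take $O(N)$ bits. The offset always has norm at most $3\rho$, so it takes $N\log_2\rho+O(N)$ bits. Together with the accumulator and loop counters, these fit in $sN$ bits.

A carry sends the point of $\rho\Lambda$ nearest to $o$ and moves it from $o$ to $\bar x$. This takes $O(N)$ bits and leaves $\|o\|\le\rho/10$. Every transmission thus costs $O(1/\beta)$ iterations and can be charged to $0.9\rho$ of path length. The expected time spent sending is $O(K/(\rho\beta))$. Stopping at 100 times the bound on the expected total time adds at most $0.01$ to the failure probability. ∎

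**Upper bound in Theorem 2.** Keep $x$ itself on the GPU as a point of $\Lambda$. With probability $0.99$ the path has length at most $CK$, so $x$ takes $M_{param}+O(N)$ bits. Apply Lemma 2 with $a/2$ in place of $a$.

If $a/(2\beta)>H$, keep the $O(N)$ bits of packets on the GPU. Otherwise send them, and let the CPU return $Q_{20}(\hat g)$. The return takes $O(1/\beta)=O(H)$ iterations. Each round takes $O(H+A(a/2))$ iterations, which is the stated bound because $\log_2a\le a$. ∎

### A.2 The Hard Instance

Let $\rho\ge4$ be even and let $J=I\rho$ for an integer $I\ge1$. We have *gates* $1,\dots,J$, grouped into $I$ *segments* of length $\rho$. Gate $j$ is a *keyed gate* of segment $i$ if $(i-\frac12)\rho\le j<i\rho$.

Write $x=(q,Y,z)\in\mathbb R\times\mathbb R^D\times\mathbb R^n$. The dimension $D$ will depend only on $J$ and $T$, so $n=N-D-1=(1-o(1))N$.

For a scalar or vector $t$, let $\chi_{u,v}(t)$ be a smooth nonincreasing function of $\|t\|$. It equals $1$ for $\|t\|\le u$ and $0$ for $\|t\|\ge v$, and its gradient has norm at most $1.5/(v-u)$.

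**The curve and the keys.** Draw $v_1,\dots,v_I$ independently and uniformly from the unit ball of $\mathbb R^n$. For each keyed gate, draw an independent $\theta_j\sim\mathcal N(0,I_n)$ and put $\phi_j=\theta_j/\sqrt{n+\|\theta_j\|^2}$. Let $\varphi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac14,\infty)$. Define
$$\zeta=z-\rho\sum_{i=1}^I\varphi\Big(\frac q\rho-i+1\Big)v_i,\qquad w(q,z)=\zeta-\chi_{2,5}(\zeta)\sum_{j\text{ keyed}}\chi_{\frac14,\frac12}(q-j)\,\phi_j .$$
At any $q$, at most one term of each sum is varying. Hence the first two derivatives of $w$ in $(q,z,\phi)$ are bounded by $C$. Also, all singular values of $\partial_zw$ are at least $1/2$.

Put $p_i=\rho(v_1+\dots+v_i)$. When $q$ is within $1/2$ of a keyed gate of segment $i$, we have $\zeta=z-p_i$.

**The lock.** Fix smooth scalar functions with the following properties.

- $\ell$ vanishes on $[-1,1]$ and is constant on $[8,\infty)$. It has $-1\le\ell'\le0$, and $\ell'=-1$ on $(-\infty,-2]\cup[2,7]$.
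- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,5]$ and to $1$ on $[6,\infty)$.
- $b$ is supported in $[-4,4]$, with $0\le b\le\frac1{24}$ and $|b'|\le\frac12$. On $[-2,2]$ it has $b'\ge b_0>0$.
- $\Gamma$ is convex, with $\Gamma(q)=0$ for $q\le-\frac18$ and $\Gamma(q)=q$ for $q\ge\frac18$.

For $y\in\mathbb R^J$, set $y_0=8$ and define
$$\begin{aligned}
\Psi(q,y,w)={}&\sum_{j=1}^J\ell(y_j)+\sqrt{1+\|w\|^2}\\
&-q+2\Gamma(q-1)-2\sum_{j=1}^J\psi(y_j)\big[\Gamma(q-j)-\Gamma(q-j-1)\big]\\
&-\chi_{\frac1{48},\frac1{24}}(w)\sum_{j=1}^J\chi_{\frac18,\frac14}(q-j)\big[\psi(y_{j-1})b(y_j)+b(y_{j-1})\psi(y_j)\big].
\end{aligned}$$

Let $U=[u_1,\dots,u_J]$ be a uniformly random $D\times J$ matrix with orthonormal columns. Let $r_0=C_2J$ for a large constant $C_2$. Let $P(Y)=\pi(\|Y\|)Y/\|Y\|$ be a smooth radial map with $\pi(t)=t$ for $t\le2r_0$, $\pi\le3r_0$, $0\le\pi'\le1$ and $\|\nabla^2P\|\le C/r_0$. The loss is
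$$f(q,Y,z)=\Psi\big(q,U^{\top}P(Y),w(q,z)\big)+\tfrac12(\|Y\|-r_0)_+^2 .$$
A query *opens gate $j$* if $|q-j|<\frac14$ and $\|w(q,z)\|<\frac1{24}$.

**Lemma 3 (Every gate must be opened).** *There are universal constants $L_0,\delta>0$ with the following properties.*

1. *$f$ is $L_0$-smooth and $f(0)-\inf f\le12J$.*
2. *For a keyed gate $j$ of segment $i$, $\|\partial_{\theta_j}\nabla f\|_{op}\le C/\sqrt n$. This derivative vanishes unless $|q-j|<\frac12$ and $\|z-p_i\|<5$.*
3. *Let an algorithm make $T$ queries to $\nabla f$, with additive noise independent of $U$. Suppose $D$ is large enough in terms of $J$ and $T$. Then the probability that it leaves some gate unopened and outputs a point with $\|\nabla f\|\le\delta$ is at most $0.1$.*

*Proof.* **Parts 1 and 2.** We have $f(0)=1$ and $\Psi\ge-10J-1$. The first two lines of $\Psi$ are separable in $y$, and their $q$-derivative involves at most two coordinates of $y$ at any point. In the third line at most one term is active. So the Hessian of $\Psi$ is bounded by $C$, and so are $\partial_q\Psi$, $\nabla_w\Psi$ and each $\partial_{y_j}\Psi$. The chain rule gives part 1, since $\|\nabla_y\Psi\|\,\|\nabla^2P\|\le C\sqrt J/r_0$. It also gives part 2, since $\|\partial\phi_j/\partial\theta_j\|_{op}\le1/\sqrt n$.

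**The lock has no small gradient unless $y_J>1$.** Let $\delta_1=\min\{b_0/2,1/100\}$. Suppose that $\|\nabla\Psi\|\le\delta_1$ and $y_J\le1$.

The vector $\nabla_w\Psi$ equals $w/\sqrt{1+\|w\|^2}$ plus a nonnegative multiple of $w$. So $\|w\|\le\frac1{48}$, and the cutoff in $w$ equals $1$.

Next, $\partial_{y_j}\Psi\le\ell'(y_j)+\frac12$. So each $y_j$ is either *low*, meaning $|y_j|<2$, or *high*, meaning $y_j>7$. Here $y_0$ is high and $y_J$ is low. Set $y_{J+1}=0$.

If $q$ is not within $\frac18$ of one of $1,\dots,J+1$, the second line of $\Psi$ has $q$-derivative $\pm1$. The third line contributes at most $12\cdot\frac1{24}=\frac12$ in absolute value, a contradiction.

So $|q-j|\le\frac18$ for some such $j$. Then $\partial_q\Psi$ is a convex combination of $1-2\psi(y_{j-1})$ and $1-2\psi(y_j)$. Hence one of $y_{j-1},y_j$ is high and the other is low, and $j\le J$. The derivative of $\Psi$ in the low one is at most $-b_0$, again a contradiction.

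**The same holds for $f$.** Suppose $\|\nabla f\|\le\delta$. The product $y_j\partial_{y_j}\Psi$ is nonnegative outside $[-4,8]$ and bounded inside it. So $\langle y,\nabla_y\Psi\rangle\ge-CJ$.

For $\|Y\|\ge r_0$, the radial derivative of $f$ in $Y$ is therefore at least $\|Y\|-r_0-CJ/r_0$. Choose $C_2\ge C/\delta$. Then $\|Y\|\le r_0+2\delta$, so $P$ is the identity near $Y$ and $\|\nabla_y\Psi\|\le3\delta$. The bounds on the derivatives of $w$ give $\|\nabla_w\Psi\|\le2\delta$ and $|\partial_q\Psi|\le C\delta$. For small enough $\delta$, we conclude that $y_J>1$.

**Part 3.** Let $f^{(j)}$ be $f$ with $y_j,\dots,y_J$ replaced by $0$. Run the algorithm on $f^{(j)}$ with the same seed and noise. This run depends on $U$ only through $u_1,\dots,u_{j-1}$.

By concentration on the sphere, the following holds except with probability $2(T+1)J^2e^{-(D-J)/(18r_0^2)}$, which is at most $0.1$ for large $D$. For every $j$, all queries and the output of the run on $f^{(j)}$ satisfy $|\langle u_l,P(Y)\rangle|<1$ for all $l\ge j$.

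At a point with this property that does not open gate $j$, we have $\nabla f=\nabla f^{(j)}$. Indeed, $\ell(y_l)$ and $\psi(y_l)$ vanish nearby for $l\ge j$. The only remaining dependence on $y_j$ is multiplied by the cutoff of gate $j$, which vanishes there together with its gradient.

So if the true run never opens gate $j$, it coincides with the run on $f^{(j)}$, by induction on time. Its output then has $|y_J|<1$, and hence $\|\nabla f\|>\delta$. ∎

**The oracle.** We return $\nabla f(x_t)+\nu\xi_t$, where the $\xi_t\sim\mathcal N(0,I_N)$ are independent and $\nu^2=\delta^2(H-1)/N$. The rescaled loss
$$\frac{L_0\epsilon^2}{L\delta^2}\,f\Big(\frac{L\delta}{L_0\epsilon}x\Big)$$
and its oracle satisfy Assumptions 1 and 2 whenever $J\le J_0:=\lfloor\delta^2K/(12L_0)\rfloor$. A successful protocol must therefore find a point with $\|\nabla f\|\le\delta$ with probability at least $1/2$. By Lemma 3, it opens all gates with probability at least $0.4$. A query opens at most one gate, so $T\ge J$.

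### A.3 The Cost of Averaging with Little Memory

Let $\mathsf H$ denote entropy in nats.

**Lemma 4.** *Let $(\mathcal F_k)_{k\ge0}$ be a filtration, with $\mathcal F_k=\mathcal F_0$ for $k<0$. For $1\le k\le T$, let $X_k$ be $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, centered Gaussian with covariance at most the identity. Let $Z$ be a bounded random vector. Suppose each $\mathbb E[Z\mid\mathcal F_k]$ is a function of a finite-valued, $\mathcal F_k$-measurable variable $\Sigma_k$. Then for every integer $h\ge1$,*
$$\Big(\mathbb E\Big\langle Z,\sum_{k=1}^TX_k\Big\rangle\Big)^2\ln(1+h)\le2\,\mathbb E\|Z\|^2\sum_{l=1}^{T+h-1}\mathsf H(\Sigma_l\mid\mathcal F_{l-h}).$$

*Proof.* Write $Z^{(k)}=\mathbb E[Z\mid\mathcal F_k]$, and let $\gamma$ be the expectation on the left. Fix a lag $u\ge1$ and put $l=k+u-1$. Then
$$\mathbb E\langle Z,X_k\rangle=\mathbb E\big\langle Z^{(l)}-Z^{(k-1)},\ \mathbb E[X_k\mid\mathcal F_{k-1},\Sigma_l]\big\rangle .$$
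Martingale increments are orthogonal, so $\sum_k\mathbb E\|Z^{(k+u-1)}-Z^{(k-1)}\|^2\le u\,\mathbb E\|Z\|^2$.

A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to a centered Gaussian of covariance at most the identity. This is the Donsker–Varadhan inequality with test function $\langle\mu,\cdot\rangle$. Hence
$$\mathbb E\big\|\mathbb E[X_k\mid\mathcal F_{k-1},\Sigma_l]\big\|^2\le2\,\mathsf I(X_k;\Sigma_l\mid\mathcal F_{k-1})\le2\big[\mathsf H(\Sigma_l\mid\mathcal F_{k-1})-\mathsf H(\Sigma_l\mid\mathcal F_k)\big].$$
By Cauchy–Schwarz,
$$\frac{\gamma^2}{u}\le2\,\mathbb E\|Z\|^2\sum_{k=1}^T\big[\mathsf H(\Sigma_{k+u-1}\mid\mathcal F_{k-1})-\mathsf H(\Sigma_{k+u-1}\mid\mathcal F_k)\big].$$
Sum over $u=1,\dots,h$. For each fixed $l$, the differences telescope to at most $\mathsf H(\Sigma_l\mid\mathcal F_{l-h})$. ∎

Fix the protocol's seed and a full transcript $\Pi\in\{0,1\}^{BT}$. Each pair $(t,G)\in\{1,\dots,T\}\times\{0,1\}^S$ then determines a query. Let $m_i(\Pi)$ count the pairs whose query has $\|z-p_i\|<5$.

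**Lemma 5.** *There is a universal constant $H_0$ such that the following holds for $H\ge H_0$, $a\ge0$, $J\le J_0$ and large $N$. Suppose a protocol succeeds in $T$ iterations. Suppose also that, with probability at least $0.9$ over its seed and the curve, every transcript has $m_i(\Pi)\le T2^{aN}$ for at least half of the segments. Then $T\ge cJ(H+A(a))$.*

*Proof.* Fix the seed, the curve and $U$ so that the counting property holds and all gates are opened with probability at least $0.3$. The remaining randomness is $\theta=(\theta_j)$ and the noise.

**Step 1: an observer extracts the keys.** Call segment $i$ *live* at time $t$ if the count defining $m_i$, restricted to times up to $t$, is at most $T2^{aN}$. This is determined by $\Pi_{t-1}$. A segment that stops being live never becomes live again.

Call iteration $t$ *useful* if $|q_t-j|<\frac12$ and $\|z_t-p_i\|<5$ for a keyed gate $j$ of a live segment $i$. Usefulness is determined before $\xi_t$ is drawn.

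At a useful iteration with $|q_t-j|\le\frac14$, an observer tosses a coin with head probability $\chi_{\frac1{24},\frac1{12}}(w(q_t,z_t))$. At the first head for gate $j$, it records $Z_j=\operatorname{sign}(z_t-p_i)\in\{\pm1\}^n$. If there is no head, $Z_j=0$. The vector $Z=(Z_j)$ is a function of the observed gradients and coins alone, and $\|Z\|^2\le Jn$.

A head implies $\|z_t-p_i-\phi_j\|<\frac1{12}$, and so $\langle Z_j,\phi_j\rangle\ge\|\phi_j\|_1-\sqrt n/6$. With probability $1-o(1)$, we have $\|\theta_j\|_1\ge\frac34n$ and $\|\theta_j\|^2\le\frac54n$. In that case a head gives $\langle Z_j,\theta_j\rangle\ge n/2$. The exceptional event changes the expectation by $o(n)$.

If all gates are opened, at least $J/4$ of the $Z_j$ are nonzero. Therefore
$$\mathbb E\langle Z,\theta\rangle\ge Jn/30 .\tag{1}$$

**Step 2: the keys correlate with the noise.** Let $D_t=\partial_\theta\nabla f(x_t)$. The likelihood of the observations is continuously differentiable in $\theta$. Its score is $\sum_t(\nu^{-1}D_t^{\top}\xi_t+\eta_t)$, where $\eta_t$ is the score of the coin at time $t$, if there is one. Gaussian integration by parts in $\theta$ gives
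$$\mathbb E\langle Z,\theta\rangle=\mathbb E\Big\langle Z,\sum_t\big(\nu^{-1}D_t^{\top}\xi_t+\eta_t\big)\Big\rangle .$$

A function $\chi$ with values in $[0,1]$ and bounded Hessian satisfies $\|\nabla\chi\|^2\le C\chi(1-\chi)$. So the $\eta_t$ are martingale differences with $\mathbb E\|\eta_t\|^2\le C/n$. They contribute at most $C\sqrt{JT}=o(n)$.

By Lemma 3, $D_t$ involves at most one key $\theta_j$. If iteration $t$ is not useful, then either $D_t=0$, or the segment of $j$ is no longer live and $Z_j$ is already final. In both cases the iteration contributes zero in expectation.

Let $t_k$ be the $k$-th useful iteration, or $T+1$ if there is none. Let $\mathcal F_k$ be the history before iteration $t_{k+1}$. Put $X_k=(\sqrt n/C)D_{t_k}^{\top}\xi_{t_k}$, with $C$ from Lemma 3, and put $X_k=0$ if $t_k=T+1$. Given $\theta$ and $\mathcal F_{k-1}$, this vector is centered Gaussian, with covariance at most the identity and trace at most $n$.

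Since $\nu\sqrt n\ge c\sqrt H$, (1) lets us fix a value of $\theta$ for which
$$\mathbb E\Big\langle Z,\sum_kX_k\Big\rangle\ge cJn\sqrt H .\tag{2}$$
By Cauchy–Schwarz, the left side is at most $\sqrt{Jn}\sqrt{Tn}$. Thus $T\ge cJH$.

**Step 3: counting bits.** Let $\Sigma_k$ consist of $t_{k+1}$ and three objects as they stand just before that iteration: the transcript, the observer's record and the GPU state. Omit the state if $t_{k+1}=T+1$. These data determine the law of the rest of the record, so Lemma 4 applies.

Given $\mathcal F_{l-h}$, we can describe $\Sigma_l$ with:

- $O(J+\log T)$ bits for the time and the set of recorded keys;
- $B$ bits for each iteration in the window $[t_{l-h+1},t_{l+1})$, where indices below $1$ are read as $1$;
- $n$ bits for each key recorded in this window;
- $\log_2(IT2^{aN})$ bits for the state, because its query is near $p_i$ for a live segment $i$.

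Each iteration lies in at most $h$ windows. For $h\le T$ and large $N$, the entropy sum in Lemma 4 is therefore at most $N(2Ta+3h\beta T+hJ)$. Together with (2), this gives
$$cJH\ln(1+h)\le T(a+h\beta)+hJ .$$
Take $h=\max\{1,\lfloor\min\{c'H,a/\beta\}\rfloor\}$ with $c'$ a small constant, and take $H_0\ge1/c'$. Then $h\le T$, and the term $hJ$ is at most half of the left side. Also $h\beta\le a+\beta$. Hence $T\ge cJA(a)$. ∎

### A.4 Proof of the Lower Bounds

**Lower bound in Theorem 1.** Choose $c_0$ so that $80\cdot2^s\le J_0$. Let a protocol succeed in $T$ iterations, and put $\tau=T/J_0$ and $\rho_*=1/(20\beta\tau)$. In both cases below we take $I=\lfloor J_0/\rho\rfloor$. Then $J\ge J_0/2$, and so $\tau\ge1/2$.

We find $a\in[0,s]$ such that $2^{a-s}/\beta\le C\tau$ and the counting hypothesis of Lemma 5 holds.

*Case 1: $\rho_*<80$.* Take $\rho=4$ and $a=s$. Then $1/\beta\le1600\tau$, and $m_i(\Pi)\le T2^{aN}$ holds trivially.

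*Case 2: $\rho_*\ge80$.* Let $\rho$ be the largest even integer not exceeding $\min\{\rho_*,80\cdot2^s\}$. Then $BT\le NI/10$.

Fix the seed and a transcript. Given $v_1,\dots,v_{i-1}$, the point $p_i$ is uniform in a ball of radius $\rho$. So the conditional expectation of $m_i(\Pi)$ is at most $T2^S(5/\rho)^n$.

Call segment $i$ *crowded* if $m_i(\Pi)>T2^S(10/\rho)^n$. By Markov's inequality, this has conditional probability at most $2^{-n}$. The probability that some transcript has at least $I/2$ crowded segments is thus at most $2^{BT+I-nI/2}\le0.1$.

For large $N$, an uncrowded segment satisfies
$$m_i(\Pi)\le(20\cdot2^s/\rho)^N .$$
If $\rho>20\cdot2^s$, this count is zero and the keyed gates of that segment are never opened. This contradicts opening all gates with probability $0.4$.

Therefore $\rho\le20\cdot2^s$, which forces $\rho\ge\rho_*-2$. Put $a=s-\log_2(\rho/40)\in[1,s]$. Then $2^{a-s}/\beta=40/(\rho\beta)\le C\tau$, and the counting hypothesis holds.

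*Conclusion.* If $H\ge H_0$, Lemma 5 gives $H+A(a)\le C\tau$. If $H<H_0$, the same bound holds directly, because $A(a)\le C/\beta\le C\tau$ in Case 1 and $A(a)\le C$ in Case 2. Since $J_0\ge cK$,
$$T\ge cK\Big(H+\frac{2^{a-s}}\beta+A(a)\Big).\qquad∎$$

**Lower bounds in Theorem 2.** Take $I=1$, and let $\rho=J$ be the largest even integer not exceeding $J_0$.

Given the seed, a query of a resident protocol is determined by the time, the GPU state and the CPU's reply. There are $T2^{M+B}$ such triples, whatever the transcript. By Markov's inequality, with probability at least $0.9$, every transcript satisfies
$$m_1(\Pi)\le10\,T2^{M+B}(5/J)^n\le2^{M+B-M_{param}+C_3N},$$
where $C_3$ is a universal constant and $N$ is large. Take $C_0\ge C_3+1$.

In part 1 this count is zero. No keyed gate can then be opened, so the protocol does not succeed.

In part 2 the count is at most $2^{2aN}$. If $H\ge H_0$, Lemma 5 gives $T\ge cK(H+A(2a))$, which implies the stated bound. If $H<H_0$, the bound follows from $T\ge J$. ∎
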